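\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\nbr}{\mathcal{N}}
\DeclareMathOperator{\sq}{sq}

\begin{document}

\title{Distributed Average Consensus with Zero-Bit Messages and Unbounded Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that distributed average consensus needs no message content. Anonymous agents broadcast identical pulses that arrive after arbitrary delays, and a receiver observes only the total number of pulses it has received. Given an upper bound on the number of agents, a deterministic algorithm computes the exact average of unbounded integer data on every connected network and then falls silent. Its cost is polynomial in the size bound. For a fixed size bound and data of unknown magnitude $Z$, each agent sends $Z\,2^{O(\sqrt{\log Z})}$ pulses. The exponent of $Z$ is optimal on every network, and $O(Z)$ pulses do not suffice even on a path of four agents. We also determine the role of the size bound. With it, pulses compute everything that anonymous agents can compute by broadcasting unrestricted messages in synchronous rounds. Without it, the computable functions of a fully supported empirical distribution on a finite alphabet are exactly the lexicographic linear threshold tests. In particular, the centralized likelihood ratio test remains computable, while the average cannot be approximated to arbitrary accuracy.
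\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{basic} question about distributed averaging is how weak the communication between agents can be. Quantized consensus \cite{Kashyap} replaces real-valued messages with discrete ones, and later work reduces the alphabet to a few symbols. Zhu and Chen \cite{ZhuChen} pointed out that the alphabet should stay fixed even when no bound on the data is known, as happens in detection and estimation. Their algorithm BQ-CADMM combines the alternating direction method of multipliers (ADMM) with a bounded quantizer. It runs in synchronous rounds over error-free links, and it either converges or cycles. They left open a bound on its convergence time and a distributed stopping criterion, and they proposed asynchrony, link failures and channel noise for further study.

We take this question to its limit, a quantizer with a single level. Every message is then the same pulse. Delays are arbitrary, so neither timing nor silence can stand in for a second symbol, and a receiver cannot tell which neighbor sent a pulse. An algorithm for this model is unaffected if every message is corrupted in transit.

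{\em Literature review on consensus with few bits:} Li et al.\ \cite{Li} reach the average asymptotically with a finite alphabet, given a bound on the data and spectral information about the network. Olshevsky \cite{Olshevsky} removes this global knowledge using ternary messages, and Lee et al.\ \cite{Lee} treat directed networks. Rikos et al.\ \cite{Rikos} compute the exact average of integers with integer messages and eventually cease transmitting. Recently, Blanc et al.\ \cite{Blanc} computed exact input frequencies in anonymous dynamic networks with one bit per synchronous round, given a bound on the network size. All of these algorithms need at least two distinguishable signals.

Asynchronous computation with pulses was studied by Censor-Hillel et al.\ \cite{CCGS}, in a model where an agent chooses the link on which it sends and sees the link on which it receives. Given a leader, they simulate any algorithm on a $2$-edge-connected network, using the two directions of a cycle as two symbols. Leader election \cite{Frei,Chalopin25} and efficient aggregation \cite{Chalopin26} have since been obtained on rings and other $2$-edge-connected networks. Across a bridge, no nonconstant function can be computed with irrevocable outputs \cite{CCGS}. The positive results that we know for networks with bridges concern leader election \cite{Chalopin25,ChangChenZhou}. Our model is weaker than the model of these papers, since links cannot be distinguished. To our knowledge, no averaging algorithm for all connected networks was known in either model.

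{\em Summary of contributions:} We ask that finitely many pulses be sent and that all outputs be correct once they have arrived. Our results are as follows.
\begin{enumerate}
\item Given a bound $N$ on the number of agents, the exact average of arbitrary integers is computed on every connected network (Theorem~\ref{thm:avg}). For data of magnitude $Z$, the number of pulses per agent is polynomial in $N$ and $Z$, and is $Z^{1+o(1)}$ for fixed $N$. Real data are averaged to any prescribed resolution.
\item At least $Z$ pulses are needed on every network. On a path of four agents, the number needed is not $O(Z)$ (Theorem~\ref{thm:lower}).
\item With no global knowledge, the agents can find the sign of any nonzero average of real data (Theorem~\ref{thm:detect}). On a finite alphabet, linear threshold tests are essentially the only functions that they can compute (Theorem~\ref{thm:char}). Hence averaging requires the size bound.
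\item With a size bound, message content and synchrony add no computational power. With distinct identifiers instead, every agent can learn the entire network (Theorem~\ref{thm:universal}).
\end{enumerate}

The starting point is the multiplier update of \cite{ZhuChen}, which depends on the transmitted symbols only through their running totals. We also use the least action principle for abelian networks \cite{BondLevine}, a variant of the termination criterion for chip-firing \cite{BLS}, and Behrend's idea of viewing integers as digit vectors in order to use strict convexity \cite{Behrend}. That idea entered communication complexity through \cite{CFL}. The closest algorithmic precedent is the synchronized counting of \cite{Chalopin25}, where pulse counters advance together until the smallest identifier is reached. Here the counters are stopped by a sum that no single agent knows.

{\em Organization of the paper:} Section~\ref{sec:model} gives the model, and Section~\ref{sec:avg} presents the averaging algorithm. Section~\ref{sec:cost} proves the lower bounds and discusses time, noise and stopping. Section~\ref{sec:size} studies the size bound, and Section~\ref{sec:conclusion} closes with open questions.

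{\em Notations:} Logarithms have base $2$. The all-one vector is $\bm 1$, the Euclidean norm is $\|\cdot\|$, and a bar denotes an average over the agents. The order $\le$ on vectors is componentwise. We write $\bm v\preceq\bm 0$ if $\bm v$ is zero or its first nonzero entry is negative.

\section{Pulse Algorithms for Distributed Averaging}
\label{sec:model}
\subsection{Network Model}
The network is a fixed, connected, simple undirected graph with $n\ge2$ agents and $m$ edges. Agent $i$ has neighbor set $\nbr_i$, degree $d_i$ and datum $r_i$. The Laplacian is given by $(\bm L\bm u)_i=d_iu_i-\sum_{j\in\nbr_i}u_j$. Its column space consists of the vectors whose entries sum to zero.

All agents run the same deterministic program, with no restriction on local computation. Agent $i$ knows $r_i$ and $d_i$ and has no clock. It acts when it starts and whenever it receives a pulse, and each action broadcasts finitely many pulses. A broadcast pulse reaches each neighbor after its own arbitrary finite delay. Starting times are also arbitrary, and early pulses wait until the receiver has started.

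The entire history of agent $i$ is thus the number $c_i$ of pulses it has received. A {\em pulse algorithm} is therefore described by two functions of $(r_i,d_i,c_i)$. One is the current output. The other is the total number of pulses broadcast so far, which we denote by $F_i(c_i)$ and which is nondecreasing in $c_i$.

An execution {\em stops} if finitely many pulses are sent. An algorithm {\em computes} a value if every execution stops and the final output of every agent is that value.

\subsection{Pulse Counts}
Call $\bm S\in\mathbb{Z}_{\ge0}^n$ {\em stable} if
\begin{equation}
F_i\Big(\sum_{j\in\nbr_i}S_j\Big)\le S_i\quad\text{for all } i.
\label{eq:stable}
\end{equation}
The next lemma is a standard form of the least action principle \cite{BondLevine}. It shows that delays do not affect the result.

\begin{lemma}
\label{lem:least}
If no stable vector exists, no execution stops. Otherwise there is a least stable vector $\bm S^*$, it satisfies (\ref{eq:stable}) with equality, and every execution stops with agent $i$ having sent $S_i^*$ pulses. Moreover, the iterates
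\begin{equation}
\bm S^0=\bm 0,\qquad S_i^{k+1}=F_i\Big(\sum_{j\in\nbr_i}S_j^k\Big)
\label{eq:iterate}
\end{equation}
increase to $\bm S^*$ in finitely many steps.
\end{lemma}
\begin{IEEEproof}
Let $\bm S$ be stable. As long as each agent $j$ has sent at most $S_j$ pulses, we have $c_i\le\sum_{j\in\nbr_i}S_j$ and hence $F_i(c_i)\le S_i$. By induction on the events of an execution, the vector of numbers sent never exceeds $\bm S$, so the execution stops. Conversely, when an execution stops and all pulses have arrived, the vector of numbers sent satisfies (\ref{eq:stable}) with equality. It is therefore the least stable vector. Finally, monotonicity shows that the iterates are nondecreasing and bounded by $\bm S^*$. They reach a stable vector, which must be $\bm S^*$.
\end{IEEEproof}

To see how counts can carry information about an average, consider BQ-CADMM with step size $\rho$ and a quantizer with levels $0$ and $1$. If agent $i$ has sent $S_i$ ones and received $c_i$ ones, its multiplier equals $\rho(d_iS_i-c_i)$. It does not depend on the zeros, on the order of arrival or on the senders. Once all messages have arrived, the quantities $d_iS_i-c_i$ sum to zero. We keep this conserved quantity and replace the rest of the algorithm.

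\section{Distributed Average Consensus with Zero-Bit Messages}
\label{sec:avg}
We first build an algorithm that finds the first successful test in an infinite list of global tests. We then choose a short list that identifies the average.

\subsection{Staged Pulse Algorithm}
Each {\em stage} $t=1,2,\ldots$ has integers $N_t\ge2$ and $\ell_t\ge1$ that are common to all agents. From $(r_i,d_i)$, agent $i$ computes a {\em load function}
\[
h_i^t:\{0,\ldots,\ell_t\}\to\{-\ell_t,\ldots,\ell_t\}\cup\{\infty\}.
\]
The agent {\em skips} the stage if $h_i^t\equiv\infty$. We require that it skip stage $t$ whenever $d_i\ge N_t$, and that there be infinitely many stages that it does not skip. Put $b_0=0$ and
\[
b_t=\sum_{\tau=1}^t(N_\tau+1)\ell_\tau,\qquad a_t=b_{t-1}+\ell_t .
\]
The {\em window} of stage $t$ is $\{a_t,\ldots,a_t+\ell_t\}$. We have
\begin{equation}
a_t+\ell_t\le b_t,\qquad a_{t+1}-a_t=N_t\ell_t+\ell_{t+1}>N_t\ell_t,
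\label{eq:gap}
\end{equation}
so the windows are disjoint. Agent $i$, having sent $S_i$ pulses and received $c_i$, is {\em at rest} if
\begin{equation}
S_i=a_t+u\quad\text{and}\quad d_iS_i-c_i\ge h_i^t(u)
\label{eq:rest}
\end{equation}
for some stage $t$ and some {\em offset} $u\in\{0,\ldots,\ell_t\}$.

\begin{algorithm}[t]
\caption{Staged pulse algorithm at agent $i$}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initialize $S_i=0$ and $c_i=0$.
\LOOP
\WHILE{agent $i$ is not at rest}
\STATE broadcast a pulse and set $S_i=S_i+1$
\ENDWHILE
\STATE set the output from the pair $(t,u)$ in (\ref{eq:rest})
\STATE wait for a pulse and set $c_i=c_i+1$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The inner loop of Algorithm~\ref{alg:main} always ends. Indeed, in a stage with $b_{t-1}\ge c_i$, every offset with finite load satisfies (\ref{eq:rest}). The set of values of $S_i$ at which the agent is at rest shrinks as $c_i$ grows, so $F_i(c_i)$ is the least such value.

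Call stage $t$ {\em feasible} if some $\bm u\in\{0,\ldots,\ell_t\}^n$ satisfies
\begin{equation}
(\bm L\bm u)_i\ge h_i^t(u_i)\quad\text{for all } i.
\label{eq:feasible}
\end{equation}
A stage that some agent skips is not feasible.

\begin{theorem}
\label{thm:stages}
Algorithm~\ref{alg:main} stops if and only if some stage is feasible. In that case $\bm S^*=a_t\bm1+\bm u^*$, where $t$ is the first feasible stage and $\bm u^*$ is the least solution of (\ref{eq:feasible}) for that stage. In particular, all agents end in stage $t$, and each sends at most $b_t$ pulses.
\end{theorem}
\begin{IEEEproof}
Suppose that $\bm u$ solves (\ref{eq:feasible}) for some stage $t$, and let $\bm S=a_t\bm1+\bm u$. Since $\bm L\bm S=\bm L\bm u$, every agent $i$ is at rest with the counts $S_i$ and $c_i=\sum_{j\in\nbr_i}S_j$. Thus $\bm S$ is stable. By Lemma~\ref{lem:least}, the algorithm stops and
\begin{equation}
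\bm S^*\le a_t\bm1+\bm u.
\label{eq:upper}
\end{equation}

Conversely, suppose that the algorithm stops. Every agent ends at rest, and hence in a window. Let $t$ be the earliest stage whose window is occupied. If some agent is in a later window, connectivity gives an agent $i$ in window $t$ with a neighbor in a later window. That neighbor's count exceeds $S_i^*$ by at least $a_{t+1}-a_t-\ell_t$. Every other neighbor has a count of at least $S_i^*-\ell_t$. Agent $i$ does not skip stage $t$, so $d_i<N_t$, and (\ref{eq:gap}) gives
\begin{align*}
c_i-d_iS_i^*&=\sum_{j\in\nbr_i}(S_j^*-S_i^*)\\
&\ge a_{t+1}-a_t-d_i\ell_t>(N_t-d_i)\ell_t\ge\ell_t .
\end{align*}
This contradicts (\ref{eq:rest}), because $h_i^t\ge-\ell_t$. Hence $\bm S^*=a_t\bm1+\bm u^*$, where $\bm u^*$ solves (\ref{eq:feasible}). By (\ref{eq:upper}), no earlier stage is feasible and $\bm u^*$ is the least solution.
\end{IEEEproof}

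A stage with constant loads tests the sign of a sum, up to a rounding margin.

\begin{lemma}
\label{lem:sum}
Suppose that in stage $t$ every agent has a constant finite load $h_i^t\equiv g_i-d_i$.
\begin{enumerate}[a)]
\item If the stage is feasible, then $\sum_ig_i\le2m$.
\item If $\sum_ig_i\le0$ and $\ell_t\ge n^2\max_i|g_i|$, then the stage is feasible.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\subsection{Exact Averaging with Unbounded Input}
Let the agents know an integer $N\ge n$, and let their data be integers $z_i$. Put $Z=\max\{1,\max_i|z_i|\}$, which is unknown to them.

A direct approach tests whether $\bar z\le\theta$ for increasing candidates $\theta$. For fixed $N$ this needs order $Z$ stages, each with a window of length of order $Z$, so its cost is quadratic. We shorten the windows by replacing each datum with a vector of small digits. The candidates for the average vector are examined in order of decreasing norm. Each is then an extreme point of those that remain, and one inequality with small coefficients singles it out.

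The stages are grouped into epochs $j=1,2,\ldots$, and $N_t=N$ throughout. Agent $i$ skips all of epoch $j$ unless $-2^{j-1}\le z_i<2^{j-1}$. In epoch $j$, set
\[
k=\left\lceil\sqrt{2j/\log N}\right\rceil,\qquad q=2^{\lceil j/k\rceil},
\]
and fix integers $0\le j_1,\ldots,j_k\le\lceil j/k\rceil$ with sum $j$. Cut the $j$-bit expansion of $z_i+2^{j-1}$ into consecutive blocks of these lengths. The values of the blocks form a vector
\[
\bm v_i\in\prod_{l=1}^k\{0,\ldots,2^{j_l}-1\},
\]
and $z_i=\Lambda_j(\bm v_i)$ for an affine map $\Lambda_j$ common to all agents.

The epoch has one stage for each pair $(\nu,\bm s)$ with
\[
\nu\in\{2,\ldots,N\},\qquad \bm s\in\prod_{l=1}^k\{0,\ldots,\nu(2^{j_l}-1)\}.
\]
These stages are listed in a fixed order in which $\|\bm s/\nu\|$ is nonincreasing. Stage $(\nu,\bm s)$ uses
\begin{equation}
\begin{gathered}
w_i=\|\bm s\|^2-\nu\,\bm s^T\bm v_i,\\
h_i^t\equiv N^2w_i-d_i,\qquad \ell_t=kN^6q^2,
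\end{gathered}
\label{eq:load}
\end{equation}
and an agent at rest in this stage outputs $\Lambda_j(\bm s/\nu)$.

\begin{theorem}
\label{thm:avg}
On every connected network with $n\le N$ and for all integer data, Algorithm~\ref{alg:main} with the loads (\ref{eq:load}) computes the exact average $\bar z$. Each agent sends at most
\begin{equation}
128\,N^9\,Z\log(4Z)\;2^{\sqrt{8\log(4Z)\log N}}
\label{eq:cost}
\end{equation}
pulses.
\end{theorem}
\begin{IEEEproof}
{\em Correctness:} Both $\|\bm s\|^2$ and $\nu\,\bm s^T\bm v_i$ lie in $[0,kN^2q^2]$. Thus $g_i=N^2w_i$ satisfies $|g_i|\le kN^4q^2$, the loads lie in the allowed range, and $\ell_t\ge n^2\max_i|g_i|$.

Let $J$ be the first epoch that no agent skips. No stage of an earlier epoch is feasible. In epoch $J$, the number $\sum_iw_i$ is an integer and $2m<N^2$. Lemma~\ref{lem:sum} therefore shows that a stage is feasible if and only if $\sum_iw_i\le0$. With $\bm\theta=\bm s/\nu$,
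\begin{align}
\sum_iw_i&=n\nu^2\big(\|\bm\theta\|^2-\bm\theta^T\bar{\bm v}\big)\nonumber\\
&=\frac{n\nu^2}{2}\big(\|\bm\theta-\bar{\bm v}\|^2+\|\bm\theta\|^2-\|\bar{\bm v}\|^2\big).
\label{eq:convex}
\end{align}
The pair $(n,\sum_i\bm v_i)$ is in the list and has $\bm\theta=\bar{\bm v}$, so its stage is feasible. By the order of the list, the first feasible stage has $\|\bm\theta\|\ge\|\bar{\bm v}\|$. Since (\ref{eq:convex}) is nonpositive for that stage, it also has $\bm\theta=\bar{\bm v}$. By Theorem~\ref{thm:stages}, every agent ends with the output $\Lambda_J(\bar{\bm v})=\bar z$.

{\em Number of pulses:} Epoch $j$ has at most $N\prod_l(N2^{j_l})=N^{k+1}2^j$ stages. Each adds $(N+1)\ell_t\le2kN^7q^2$ to $b_t$. The choice of $k$ gives
\[
k\le2j,\quad N^k\le N\,2^{\sqrt{2j\log N}},\quad q^2\le4\cdot2^{\sqrt{2j\log N}}.
\]
Hence epoch $j$ adds at most $16jN^92^{j+\sqrt{8j\log N}}$, and the first $J$ epochs together add at most $32JN^92^{J+\sqrt{8J\log N}}$. Either $J=1$, or some agent skips epoch $J-1$ and $Z\ge2^{J-2}$. In both cases $2^J\le4Z$, which proves (\ref{eq:cost}).
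\end{IEEEproof}

For $0<\delta\le1$ we have $\sqrt{8xy}\le\delta x+2y/\delta$, so (\ref{eq:cost}) is $O(N^{9+2/\delta}Z^{1+\delta}\log(4Z))$. For real data, let $z_i$ be an integer nearest to $r_i/\Delta$ and multiply the output by $\Delta$.

\begin{corollary}
\label{cor:real}
Given $N\ge n$ and a resolution $\Delta>0$, there is a pulse algorithm that stops for all real data, with all agents holding the same value within $\Delta/2$ of $\bar r$. The bound (\ref{eq:cost}) holds with $Z=1+\max_i|r_i|/\Delta$.
\end{corollary}

\begin{remark}
The corresponding error bound in \cite{ZhuChen} is $(1+4\rho m/n)\Delta/2$. Some error is unavoidable for real data, since an agent with a given datum has only countably many possible outputs. If each agent instead rounds $r_i/\Delta$ up or down independently at random, preserving its mean, the common output is an unbiased estimate of $\bar r$ with variance at most $\Delta^2/(4n)$. No datum is truncated.
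\end{remark}

\section{Pulse Complexity and Stopping Criterion}
\label{sec:cost}
\subsection{Lower Bounds}
It is natural to expect that the factor $Z^{o(1)}$ in (\ref{eq:cost}) can be replaced by a constant depending on $N$. It cannot.

Let $\sq(M)$ be the largest density of a subset of $\{1,\ldots,M\}^2$ that contains no four points $(x,y)$, $(x+e,y)$, $(x,y+e)$, $(x+e,y+e)$ with $e>0$. The multidimensional Szemer\'edi theorem of Furstenberg and Katznelson \cite{FK} implies that $\sq(M)\to0$ as $M\to\infty$.

\begin{theorem}
\label{thm:lower}
The following hold even if each agent has its own program, chosen with knowledge of the network and of $Z$.
\begin{enumerate}[a)]
\item On every connected network, a pulse algorithm that computes the average of all data in $\{0,\ldots,Z\}$ makes some agent send at least $Z$ pulses on some input.
\item On the path of four agents, suppose that a pulse algorithm stops with error less than $1/8$ for all data in $\{0,\ldots,Z\}$. Then on some input, some agent sends at least
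\[
\frac{Z}{\sqrt{128\,\sq(2Z)}}-1=\omega(Z)
\]
pulses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof of Lemma~\ref{lem:least} does not use that the programs are equal, so the lemma still applies.

a) Fix the datum of agent $i$. The other data produce $(n-1)Z+1$ averages, which require distinct final values of $c_i$. Thus $c_i\ge(n-1)Z\ge d_iZ$ on some input, and some neighbor has sent at least $Z$ pulses.

b) Number the agents $0,1,2,3$ along the path and give them the data $0,x,y,0$, where $x,y\in\{1,\ldots,Z\}$. Suppose that every agent always sends at most $B-1$ pulses. Agent $0$ receives exactly $S_1^*$ pulses, and its output determines $x+y$. Hence $S_1^*$ determines both $x+y$ and $S_0^*$. Likewise, $S_2^*$ determines both $x+y$ and $S_3^*$.

Let $K=4B/Z$. Call a sum $\sigma$ {\em light} if the inputs with $x+y=\sigma$ produce at most $K$ values of $S_1^*$ and at most $K$ values of $S_2^*$. Different sums produce disjoint sets of values, so at most $2B/K=Z/2$ sums are not light. Each sum belongs to at most $Z$ inputs. Therefore at least $Z^2/2$ inputs have a light sum.

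Label each such input by the ranks of $S_1^*$ and $S_2^*$ among the values that occur for its sum. There are at most $K^2$ labels, so some set $\mathcal{A}$ of inputs with a common label has
\[
|\mathcal{A}|\ge\frac{Z^2}{2K^2}=\frac{Z^4}{32B^2}.
\]
Two inputs in $\mathcal{A}$ with the same sum have the same vector $\bm S^*$.

Suppose that, for some $e>0$, the set $\mathcal{A}$ contains
\begin{equation}
(x,y),\quad(x+e,y-e),\quad(x,y+e),\quad(x+e,y).
\label{eq:four}
\end{equation}
Let $\bm S$ be the final vector of the first two inputs and $\bm S'$ that of the last two. The inequality (\ref{eq:stable}) for an agent involves no datum other than its own. Thus $\bm S$ satisfies the inequality of agent $1$ with datum $x+e$ and that of agent $2$ with datum $y$. It is therefore stable for the input $(x+e,y)$, and Lemma~\ref{lem:least} gives $\bm S'\le\bm S$. In the same way, $\bm S'$ is stable for $(x,y)$, so $\bm S\le\bm S'$. Then $\bm S=\bm S'$, which is impossible because the two sums differ.

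The injective map $(x,y)\mapsto(x,x+y)$ sends $\mathcal{A}$ into $\{1,\ldots,2Z\}^2$, and the preimage of a square has the form (\ref{eq:four}). Hence $|\mathcal{A}|\le4Z^2\sq(2Z)$. Comparing the two bounds on $|\mathcal{A}|$ proves the claim.
\end{IEEEproof}

Applying part b) to multiples of $5\Delta$ shows that the task of Corollary~\ref{cor:real}, with $N\ge4$ and data in $[-R,R]$, needs $\omega(R/\Delta)$ pulses.

\subsection{Convergence Time}
Suppose that all starting times and delays are at most one time unit and that local actions are instantaneous. By induction, agent $i$ has sent at least $S_i^k$ pulses by time $k$, with $\bm S^k$ as in (\ref{eq:iterate}). Each step of (\ref{eq:iterate}) increases $\sum_iS_i^k$ until $\bm S^*$ is reached. The outputs are therefore final by time $\sum_iS_i^*+1$, which (\ref{eq:cost}) bounds by a polynomial in $N$ and $Z$. Cycling cannot occur.

\subsection{Lost and Spurious Pulses}
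Suppose that each receiver misses at most $E$ pulses and registers at most $E$ spurious ones, with $E$ known. Send each pulse $2E+1$ times, and replace the raw count $c$ by $\lfloor(c+E)/(2E+1)\rfloor$. The corrected count is nondecreasing and never exceeds $\sum_{j\in\nbr_i}S_j$. It equals this sum once all surviving pulses have arrived. These are the only properties of $c_i$ used in Lemma~\ref{lem:least}, so the final outputs are unchanged.

\subsection{Stopping Criterion}
The rule (\ref{eq:rest}) is local, and transmissions end without an iteration limit or an auxiliary protocol. An agent at rest must keep listening, however, because it cannot know that its output is final. This is inherent in the model: already for two agents, no deterministic pulse algorithm computes a nonconstant function with irrevocable outputs \cite[Theorem~3]{CCGS}.

\section{The Role of the Size Bound}
\label{sec:size}
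\subsection{Detection without Global Knowledge}
Theorem~\ref{thm:stages} and Lemma~\ref{lem:sum}a) hold for every $n$. A stage can therefore certify an inequality in a network of unknown size.

\begin{theorem}
\label{thm:detect}
One pulse algorithm computes the sign of $\bar r$ on every connected network, for all real data with $\bar r\ne0$. Each agent sends $O(\kappa^5)$ pulses, where $\kappa=\max\{n,\max_i|r_i|,n/|\bar r|\}$.
\end{theorem}
\begin{IEEEproof}
For each $K=2,4,8,\ldots$ use two stages, one for each $\sigma\in\{-1,1\}$, with $N_t=K$, $\ell_t=2K^4$ and output $\sigma$. Agent $i$ skips the stage if $d_i\ge K$ or $|r_i|>K$. Otherwise $h_i^t\equiv\lceil-\sigma Kr_i\rceil$, so that $g_i=h_i^t+d_i$ satisfies $|g_i|\le2K^2$.

If the stage is feasible, Lemma~\ref{lem:sum}a) gives $\sum_ih_i^t\le0$. Then $\sigma\bar r\ge0$, and the output is correct. If $\sigma$ is the sign of $\bar r$ and $K\ge\kappa$, no agent skips and
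\[
\sum_ig_i\le-Kn|\bar r|+n+2m\le-Kn|\bar r|+n^2\le0.
\]
This stage is feasible by Lemma~\ref{lem:sum}b). For the least such $K$ we have $b_t=O(\kappa^5)$, and Theorem~\ref{thm:stages} applies.
\end{IEEEproof}

\begin{remark}
Let $r_i$ be a local log-likelihood ratio minus a fixed threshold. Outside ties, every agent then makes exactly the centralized decision, for every $n$. In comparison, the scheme of \cite{ZhuChenDetection} attains the centralized error exponents with synchronous one-bit messages and a step size that depends on the network size.
\end{remark}

\subsection{Functions Computable without a Size Bound}
Let the data belong to a finite alphabet $\mathcal{X}$. The {\em type} of a network is the empirical distribution of its data. Let $\mathcal{P}$ be the set of rational probability vectors on $\mathcal{X}$ with positive entries. A function $\varphi$ on $\mathcal{P}$ is {\em computable without a size bound} if one pulse algorithm computes $\varphi(\bm p)$ on every connected network of every type $\bm p\in\mathcal{P}$. With ordinary messages, anonymous agents can stabilize on any such function \cite{DiLunaViglietta}. With pulses, there is the following obstruction.

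\begin{lemma}
\label{lem:glue}
Consider a pulse algorithm that stops on every network with type in $\mathcal{P}$. Let $\bm p\in\mathcal{P}$ lie strictly between $\bm p',\bm p''\in\mathcal{P}$. Then some $\bm q\in\{\bm p',\bm p''\}$ has the following property. For every rational $\lambda\in(0,1)$, an agent in some network of type $\bm p$ and an agent in some network of type $(1-\lambda)\bm p+\lambda\bm q$ have the same final output.
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{theorem}
\label{thm:char}
A function $\varphi$ on $\mathcal{P}$ is computable without a size bound if and only if there are values $y_0,y_1$ and a real matrix $\bm A$ such that
\begin{equation}
\varphi(\bm p)=\begin{cases}y_0,&\text{if }\bm A\bm p\preceq\bm0,\\ y_1,&\text{otherwise.}\end{cases}
\label{eq:lex}
\end{equation}
That is, $\varphi$ is a linear threshold test whose ties are broken by further linear tests.
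\end{theorem}
\begin{IEEEproof}
{\em Necessity:} A constant function has the form (\ref{eq:lex}), so let $\varphi$ be computable and nonconstant. Let $\bm p\in\mathcal{P}$ lie strictly between $\bm p',\bm p''\in\mathcal{P}$. Extend the segment slightly at both ends within $\mathcal{P}$, and apply Lemma~\ref{lem:glue} to the new endpoints. This gives
\begin{equation}
\varphi(\bm p)\in\{\varphi(\bm p'),\varphi(\bm p'')\}.
\label{eq:between}
\end{equation}
Thus the preimage of any set of values is closed under rational convex combinations.

Two disjoint nonempty subsets of $\mathcal{P}$ with this closure property have disjoint real convex hulls, because a solvable rational linear system has a rational solution. They can therefore be {\em separated}: some affine function is nonpositive on the first, nonnegative on the second, and not identically zero on their union. Since $\bm1^T\bm p=1$, it can be taken to be linear.

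We first show that $\varphi$ has only two values. For each value $y$, let $\mu_y$ separate $\varphi^{-1}(y)$ from its complement. Let $O_y$ be the part of the open real simplex where $\mu_y<0$. On the open simplex, $\mu_y$ has a zero and is not identically zero, so $O_y$ is a nonempty open half of it. The rational points of $O_y$ have value $y$, so these halves are pairwise disjoint.

Take two values $y\ne y'$, and join a rational point of $O_y$ to a rational point of $O_{y'}$. The function $\mu_y$ is nonnegative on the open set $O_{y'}$, and hence positive there. So the segment crosses $\{\mu_y=0\}$ at an interior point $\bm x$. By (\ref{eq:between}), its rational points beyond $\bm x$ have value $y'$, which gives $\mu_{y'}(\bm x)\le0$. Thus $\bm x$ is in the open simplex and in the closures of both disjoint halves. They must then be the opposite sides of one hyperplane. Their union is dense, so there is no third value.

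Call the two values $y_0,y_1$, and set $\mathcal{P}_0=\mathcal{P}$. While $\varphi$ takes both values on $\mathcal{P}_l$, let $\mu_{l+1}$ separate its $y_0$ points from its $y_1$ points, and put $\mathcal{P}_{l+1}=\mathcal{P}_l\cap\{\mu_{l+1}=0\}$. On $\mathcal{P}_l\setminus\mathcal{P}_{l+1}$, the value is $y_0$ exactly where $\mu_{l+1}<0$. The dimension of the span drops at each step, so the process ends with a set $\mathcal{P}_k$ on which $\varphi$ takes at most one value. Let $\bm A$ have the rows $\mu_1,\ldots,\mu_k$, followed by $\bm1^T$ if that value is $y_1$. Then (\ref{eq:lex}) holds.

{\em Sufficiency:} Each of the two outcomes is equivalent to a condition
\begin{equation}
\sum_i\bm w(r_i)\preceq\bm0.
\label{eq:outcome}
\end{equation}
For $y_0$, let $\bm w(x)$ be column $x$ of $\bm A$. For $y_1$, negate that column and append an entry $1$.

Fix an outcome, and let $\Gamma$ be the rational span of its vectors $\bm w(x)$. For each finite nonempty $U\subset\Gamma$ and each integer $D\ge2$, we define a stage that outputs this outcome. Consider the finitely many vectors
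\[
\bm w(x)+\bm\gamma_1+\cdots+\bm\gamma_d-d\bm\gamma_0
\]
with $x\in\mathcal{X}$, $1\le d<D$ and $\bm\gamma_0,\ldots,\bm\gamma_d\in U$. There is a $\mathbb{Q}$-linear map $\psi:\Gamma\to\mathbb{Q}$ whose sign on each of them is its lexicographic sign. Indeed, the real-valued map $\bm e\mapsto\sum_l\eta^le_l$ has the required signs for small $\eta>0$. In terms of the values of a map on a rational basis of $\Gamma$, these requirements are finitely many rational linear equations and strict inequalities. They have a real solution, and hence a rational one. Multiply $\psi$ by a positive integer so that it is integral on $U$ and on all $\bm w(x)$.

The stage has $N_t=D$ and a sufficiently large $\ell_t$. An agent with $d_i<D$ has load $\psi(\bm w(r_i))$ at the offsets in $\psi(U)-\min\psi(U)$, and load $\infty$ elsewhere. The stage is feasible exactly when all degrees are less than $D$ and some $\bm\gamma_1,\ldots,\bm\gamma_n\in U$ satisfy
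\begin{equation}
\bm w(r_i)+\sum_{j\in\nbr_i}\bm\gamma_j-d_i\bm\gamma_i\preceq\bm0\quad\text{for all } i.
\label{eq:cert}
\end{equation}
Summing (\ref{eq:cert}) gives (\ref{eq:outcome}), so a feasible stage has the correct output.

Conversely, suppose that (\ref{eq:outcome}) holds. The pseudoinverse $\bm L^\dagger$ is rational, so $\bm\gamma_i=\sum_j[\bm L^\dagger]_{ij}\bm w(r_j)$ belongs to $\Gamma$. With this choice, every left side of (\ref{eq:cert}) equals $\frac1n\sum_j\bm w(r_j)$. Hence some stage is feasible. The two outcomes have countably many stages in total. List them in any order and apply Theorem~\ref{thm:stages}.
\end{IEEEproof}

\begin{corollary}
\label{cor:noavg}
Without a size bound, no pulse algorithm that always stops can average data in $\{0,R\}$ with a guaranteed error $\varepsilon<R/4$. For unbounded data, no finite error can be guaranteed.
\end{corollary}
\begin{IEEEproof}
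Apply Lemma~\ref{lem:glue} with $\bm p$ uniform, with $\bm p',\bm p''$ near the two point masses, and with $\lambda$ near $1$. The same output then occurs for two averages whose difference is arbitrarily close to $R/2$.
\end{IEEEproof}

The constant is sharp, since Theorem~\ref{thm:char} allows the agents to output $R/4$ or $3R/4$ according to the majority.

\subsection{Functions Computable with a Size Bound}
Now let the data belong to a countable set, which we identify with the positive integers. The {\em views} of agent $i$ are $V_0(i)=r_i$ and
\[
V_{k+1}(i)=\big(r_i,\ \text{the multiset of } V_k(j),\ j\in\nbr_i\big).
\]
Suppose that anonymous deterministic agents broadcast unrestricted messages in synchronous rounds and receive the multiset of their neighbors' messages. By induction, the state of agent $i$ after $k$ rounds is a function of $V_{k+1}(i)$.

Among networks with at most $N$ agents, $V_{2N}(i)$ determines all deeper views \cite{Norris}. Indeed, on the disjoint union of two such networks, the partition by $V_k$ is refined as $k$ grows, and it remains fixed after the first step that does not refine it.

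\begin{theorem}
\label{thm:universal}
Given $N\ge n$, there is a pulse algorithm that stops on every connected network with each agent $i$ knowing $V_{2N}(i)$. Hence it can produce any output on which a deterministic synchronous anonymous broadcast algorithm stabilizes. If the data are distinct, no size bound is needed, and every agent can learn the graph and all the data.
\end{theorem}
\begin{IEEEproof}
The idea is to store successive rounds in successively less significant digits of the pulse count. Stage $t$ has $N_t=N$, and agent $i$ skips it if $r_i>t$. Put $T=2N$ and
\[
Q_0=N^{t+1},\quad Q_{k+1}=N^{(t+1)Q_k},\quad Q=Q_0\cdots Q_T.
\]
Write each integer $\sigma\in[0,Q)$ in mixed radix as $(\sigma_0,\ldots,\sigma_T)$, where $0\le\sigma_k<Q_k$ and $\sigma_0$ is most significant. Let $f_i(\sigma)$ be the integer with digits
\[
\big(N^{r_i},\ N^{(t+1)\sigma_0+r_i},\ \ldots,\ N^{(t+1)\sigma_{T-1}+r_i}\big).
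\]
Digit $k$ is at most $Q_k/N$, so fewer than $N$ such integers add without carries. If $\sigma<\sigma'$ first differ in digit $k<T$, their images first differ in digit $k+1$, in the same direction. If they differ only in digit $T$, their images are equal. Thus $f_i$ is nondecreasing.

Let $\ell_t=NQ$. For $u$ in the range of $f_i$, set
\[
h_i^t(u)=d_iu-\max\{\sigma:f_i(\sigma)\le u\},
\]
and let all other loads be infinite. Then (\ref{eq:feasible}) says that each $u_i$ is in the range of $f_i$ and that $u_i\ge f_i(\sum_{j\in\nbr_i}u_j)$. If no agent skips, $u_i=\max f_i$ is a solution, so the algorithm stops.

Let $\bm u^*$ be the least solution in the final stage. By monotonicity, the numbers $f_i(\sum_{j\in\nbr_i}u_j^*)$ form a solution that is at most $\bm u^*$. Hence $u_i^*=f_i(\sum_{j\in\nbr_i}u_j^*)$. Digit $0$ of $u_i^*$ determines $r_i$. Digit $k+1$ determines $r_i$ and the sum of the neighbors' $k$th digits. These are fewer than $N$ powers of $N$, so their sum determines their multiset. By induction, digit $k$ determines $V_k(i)$.

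For distinct data, use $N=t+1$ in stage $t$, and let agents with $d_i>t$ skip it as well. If no agent skips, then $n\le t$, and $V_{2N}(i)$ exhibits every datum and every edge.
\end{IEEEproof}

Theorem~\ref{thm:universal} concerns computability only, as its construction uses a tower-exponential number of pulses.

\section{Conclusion and Discussion}
\label{sec:conclusion}
Exact averaging of unbounded integer data is possible on every connected network without message content, timing, identifiers or distinguishable links. A bound on the number of agents suffices, and it cannot simply be dropped. For a fixed bound $N\ge4$, the optimal number of pulses per agent lies between $\omega(Z)$ and $Z\,2^{O(\sqrt{\log Z})}$. Without a size bound, the two applications that motivated \cite{ZhuChen} behave differently: likelihood ratio detection is solved exactly, while the average cannot be estimated to arbitrary accuracy.

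The exact growth of the overhead above $Z$ remains open. The proof of Theorem~\ref{thm:lower} shows that an algorithm with overhead $C$ yields square-free subsets of the grid with density $\Omega(C^{-2})$, so this question is tied to additive combinatorics. We have not optimized the factor $N^9$, and algorithms with reliable bits can be far cheaper when such bits are available. Unbounded pulse losses and changing topologies are not covered by our analysis.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:sum}]
For a), sum (\ref{eq:feasible}) over $i$ and use $\bm1^T\bm L=\bm0^T$ and $\sum_id_i=2m$.

For b), let $G=\max_i|g_i|$. Choose a real vector $\bm x$ with $\bm L\bm x=\bm g-\bar g\bm1$ and $\min_ix_i=0$. Consider an edge $\{i,j\}$ with $x_i>x_j$, and let $W=\{l:x_l\ge x_i\}$. The sum of $(\bm L\bm x)_l$ over $W$ equals the sum of the drops of $\bm x$ along the edges leaving $W$. All these drops are positive, so
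\[
x_i-x_j\le\sum_{l\in W}(g_l-\bar g)\le\frac12\sum_{l=1}^n|g_l-\bar g|\le nG.
\]
Following a path from a minimizer gives $0\le x_i\le n^2G\le\ell_t$. Set $u_i=\lceil x_i\rceil\in\{0,\ldots,\ell_t\}$. Rounding raises each entry by less than one, and $\bar g\le0$. Hence
\[
(\bm L\bm u)_i\ge(\bm L\bm x)_i-d_i\ge g_i-d_i,
\]
which is (\ref{eq:feasible}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:glue}]
Choose $d\ge2$ so that $d\bm p$, $d\bm p'$ and $d\bm p''$ are integer vectors. A {\em $\bm p$-block} is a complete bipartite graph $K_{d,d}$ in which each side has $dp_x$ agents with datum $x$. Blocks of the other two types are defined in the same way.

In a single $\bm p$-block, all agents see the same multiset of neighboring data. The iterates (\ref{eq:iterate}) therefore have the form $S_i^k=s^k(r_i)$. After some number $k_0$ of steps they reach their final values, which we collect in $\bm s=(s(x))_{x\in\mathcal{X}}$. Every agent then has the count $d\,\bm p^T\bm s$. Since $\bm p$ lies between $\bm p'$ and $\bm p''$, we can choose $\bm q\in\{\bm p',\bm p''\}$ with
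\begin{equation}
\bm q^T\bm s\le\bm p^T\bm s.
\label{eq:side}
\end{equation}

Given $\lambda$, arrange a run of $\bm p$-blocks and a run of $\bm q$-blocks in a circle, with lengths in the ratio $(1-\lambda):\lambda$. Fix a letter $x_0$. In each block, delete one edge whose left and right endpoints both have datum $x_0$. Join its left endpoint to the right endpoint of the deleted edge of the next block. The resulting network is simple, connected and $d$-regular, and has type $(1-\lambda)\bm p+\lambda\bm q$. Every agent keeps its multiset of neighboring data.

The vector with entries $s(r_i)$ is stable in this network. An agent in a $\bm p$-block has the neighbor sum $d\,\bm p^T\bm s$, and by (\ref{eq:side}) an agent in a $\bm q$-block has no larger sum. Hence $S_i^*\le s(r_i)$ for all $i$.

On the other hand, induction on $k$ shows that $S_i^k=s^k(r_i)$ whenever agent $i$ is at distance at least $k$ from all $\bm q$-blocks. Thus $S_i^*=s(r_i)$ at distance at least $k_0$. If the runs are long enough, some agent is at distance at least $k_0+1$. Its final count is $d\,\bm p^T\bm s$, so its output equals that of an agent with the same datum in the single $\bm p$-block.
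\end{IEEEproof}

\end{document}
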